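# Sharp limits on the relaxation in a nonmonotone adaptive trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust region method of Peyghami and Ataee Tarzanagh (Comput Optim Appl 61:321–341, 2015) multiplies a nonmonotone reference value by $1+\eta_k$ and uses the adaptive radius of Shi and Guo. Its analysis requires summable $\eta_k$ and bounded model Hessians. We determine how far both requirements can be weakened when $\eta_k$ is nonincreasing and the objective is bounded below with a Lipschitz gradient. Suppose that the model eigenvalues lie between a constant and a nondecreasing bound $b_k$, that the steps give a Cauchy-type decrease, and that a rejection changes only the radius multiplier. Then $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum 1/b_k=\infty$ and $\liminf_m\sum_{m\le k<\lambda m}\eta_k\le\log\lambda$ for every integer $\lambda\ge2$. Thus $\eta_k=a/(k+1)$ and $b_k=(k+1)^p$ are admissible exactly when $\max\{a,p\}\le1$. With the classical radius, convergence can fail on a convex function for $a,p\le1$ with $a+p>1$. Under an additional lower bound on the model curvature, the worst-case iteration count of the adaptive method is $\Theta(\epsilon^{-2/((1-a)(1-p))})$ for $0\le a<1$ and $0<p<1$, and $\exp\Theta(1/\epsilon)$ for $a=1$ and $0\le p<1$.

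**Keywords** Trust region methods · Nonmonotone techniques · Adaptive radius · Worst-case complexity · Lower bounds

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable. At a point $x_k$, a trust region (TR) method [4] computes a trial step $d_k$ by approximately solving

$$\max\ Pred_k(d):=-g_k^Td-\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{2}$$

Here $g_k=\nabla f(x_k)$, the matrix $B_k$ is symmetric and the norm is Euclidean. We write $f_k=f(x_k)$ and $Pred_k=Pred_k(d_k)$.

The classical rule obtains $\Delta_{k+1}$ by rescaling $\Delta_k$. The adaptive rule of Shi and Guo [13] ties the radius to the distance to a model minimizer along a gradient-related direction. For monotone methods, it is known how fast $B_k$ may grow. If $\|B_k\|\le b_k$ with $b_k$ nondecreasing, the relevant condition is

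$$\sum_{k=0}^\infty\frac1{b_k}=\infty,\tag{3}$$

which goes back to Powell [10] and Toint [14]. Rieussec and Bastin [11] prove convergence under (3) for a wide class of radius rules. For $b_k$ of order $k^p$, Diouane, Habiboullah and Orban [5] obtain sharp complexity bounds, of order $\epsilon^{-2/(1-p)}$ for $p<1$ and exponential in $\epsilon^{-2}$ for $p=1$.

Nonmonotone methods compare the trial value with a reference value $R_k\ge f_k$. Grippo et al. [7] use the maximum of recent values, and Ahookhosh and Amini [1] use a convex combination of this maximum and $f_k$. Peyghami and Ataee Tarzanagh [9] replace a positive $R_k$ by $(1+\eta_k)R_k$ and combine this test with a version of the Shi–Guo radius. A factor of this kind appears earlier in the line search of Li and Fukushima [8] for nonlinear equations. The global convergence theorem of [9] assumes that $B_k$ is bounded and that $\sum\eta_k<\infty$.

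Nonsummable relaxations have been studied in additive form. Grapiglia and Sachs [6] prove convergence of line search methods whose additive term tends to zero. Aminifard and Grapiglia [2] obtain the bound $O(\epsilon^{-2/\vartheta})$ for a method whose additive term is $O(k^{-\vartheta})$, $0<\vartheta<1$. A multiplicative relaxation behaves differently, since every increase in $f$ enlarges the later allowances. For $\eta_k=a/(k+1)$, the a priori bound on the allowance $\eta_kR_k$ is $O(k^{a-1})$. The additive theory therefore suggests the upper exponent $2/(1-a)$ for $a<1$ and bounded matrices. It gives no convergence result for $a\ge1$, and it does not treat growing matrices.

In this paper, we find the limit of the relaxation for nonincreasing sequences $\{\eta_k\}$. Under Assumptions A1–A3 of Sect. 3, the method of [9] is guaranteed to converge if and only if (3) holds and

$$\liminf_{m\to\infty}\sum_{k=m}^{\lambda m-1}\eta_k\le\log\lambda\qquad\text{for every integer }\lambda\ge2.\tag{4}$$

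Condition (4) holds if $\limsup k\eta_k\le1$ and fails if $\liminf k\eta_k>1$. If $f$ is only assumed to be $C^2$ and coercive, we show that summability cannot be weakened at all. For $\eta_k=O(1/k)$, and under a lower bound on the model curvature, we also prove upper and lower complexity bounds. In the polynomial range they match, apart from a logarithmic factor when $B_k$ is bounded.

Conditions (3) and (4) do not interact, and this is due to the adaptive radius. The usual treatment of the factors $1+\eta_k$, as in Robbins and Siegmund [12], is to divide by $P_k=\prod_{i<k}(1+\eta_i)$. It leads to the series $\sum1/(b_kP_k)$, and so to the restriction $a+p\le1$. We show by an example that the classical radius does need this restriction. The adaptive radius admits the whole square $0\le a,p\le1$.

Section 2 states the algorithm. Section 3 proves the convergence criterion, and Sect. 4 the complexity bounds. Section 5 gives the lower bounds for the classical radius, and Sect. 6 concludes. Two technical lemmas are proved in the Appendix.

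## 2 The algorithm

Fix $\tau\in(0,1]$. Let $\hat B_k=B_k+iI$, where $i$ is the smallest nonnegative integer that makes this matrix positive definite. The method chooses $q_k\ne0$ and computes $s_k$ according to

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|,\qquad s_k=-\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}.\tag{5}$$

Let $f_{l(k)}$ be the maximum of $f$ over $x_k$ and up to $M$ accepted points immediately preceding it, where $x_0$ counts as accepted. With weights $0\le\varepsilon_k\le\varepsilon_{\max}<1$, put

$$R_k=\varepsilon_kf_{l(k)}+(1-\varepsilon_k)f_k,\qquad r_k=\frac{(1+\varphi_k)R_k-f(x_k+d_k)}{Pred_k},\tag{6}$$

where $\varphi_k=\eta_k$ if $R_k>0$ and $\varphi_k=0$ otherwise.

**Algorithm 2.1** (Peyghami and Ataee Tarzanagh [9])

**Step 0.** Choose $x_0$, $B_0$, $0<\mu_2<\mu_1<1$, $0<\sigma_0<1<\sigma_1$, $v_{\max}\ge1$ and $\Delta_{\max}>0$. Set $v_0=1$ and $k=0$.

**Step 1.** If $g_k=0$, stop.

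**Step 2.** Set $\Delta_k=\min\{v_ks_k\|q_k\|,\Delta_{\max}\}$ and compute a feasible approximate solution $d_k$ of (2).

**Step 3.** Set $x_{k+1}=x_k+d_k$ if $r_k\ge\mu_2$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Set

$$v_{k+1}=\begin{cases}\min\{\sigma_1v_k,v_{\max}\}&r_k\ge\mu_1,\\ v_k&\mu_2\le r_k<\mu_1,\\ \sigma_0v_k&r_k<\mu_2.\end{cases}$$

**Step 5.** Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

The sets of successful and unsuccessful iterations are $\mathcal I=\{k:r_k\ge\mu_2\}$ and $\mathcal J=\{k:r_k<\mu_2\}$. We call a run *convergent* if it stops or satisfies $\liminf\|g_k\|=0$.

**Remark 2.1** Throughout the paper, $\{\eta_k\}$ is nonnegative and nonincreasing, as it is in the experiments of [9], and $\{b_k\}$ is nondecreasing with $b_0\ge1$. All our examples solve (2) exactly and work for every choice of the weights $\varepsilon_k$ and the memory.

## 3 Convergence analysis

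We use the following assumptions.

- **A1** $f\ge f_{\rm low}$ on $\mathbb R^n$, and $\nabla f$ is Lipschitz continuous with constant $L>0$.
- **A2** There is $\beta_1\ge0$ such that $-\beta_1I\preceq B_k\preceq b_kI$ for all $k$. If $k\in\mathcal J$, then $B_{k+1}=B_k$ and $q_{k+1}=q_k$.
- **A3** There is $\theta\in(0,1]$ such that $Pred_k\ge\theta\,Pred_k(tq_k)$ whenever $0\le t\|q_k\|\le\Delta_k$.

**Remark 3.1** Exact solutions of (2) satisfy A3. For $q_k=-g_k$, A3 asks for a fraction of the Cauchy decrease, so it holds for the Steihaug–Toint steps used in [9].

**Remark 3.2** The second part of A2 holds for the BFGS implementation in [9]. Some condition of this kind is needed even for bounded matrices. Take $f(x)=Kx^2/2$, $x_0=1/K$ and $B_k=\sigma_0^k$. For large $K$, every exact step has length $\min\{1,\Delta_{\max}\}$ and is rejected.

Define

$$\kappa=\frac{\theta\tau}{2v_{\max}},\qquad\Lambda=\frac{L+\beta_1}2,\qquad\gamma=\frac{(1-\mu_1)\kappa}\Lambda,\qquad c_0=\left(\frac2{\mu_2\kappa\gamma}+\frac\Lambda{(\mu_2\kappa)^2}\right)^{-1/2}.$$

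We call iteration $k$ *short* if $\Delta_k\le\gamma\|g_k\|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the iteration indices, the dimension or the tolerance $\epsilon$.

The first lemma isolates the effect of the adaptive radius: the constants $\kappa$ and $\gamma$ do not depend on $b_k$.

**Lemma 3.1** *Under A1–A3, every iteration satisfies*

$$Pred_k\ge\kappa\|g_k\|\Delta_k,\qquad f(x_k+d_k)-f_k\le-Pred_k+\Lambda\Delta_k^2,\tag{7}$$

$$\Delta_k\ge\min\left\{\Delta_{\max},\frac{\tau v_k\|g_k\|}{(\beta_1+2)b_k}\right\}.\tag{8}$$

*A short iteration satisfies $r_k\ge\mu_1$ and $f_{k+1}\le f_k-\mu_1Pred_k$. Every maximal string of consecutive unsuccessful iterations is finite, and the successful iteration $k$ that follows it satisfies $\Delta_k>\sigma_0\gamma\|g_k\|$.*

*Proof* Let $t=\min\{s_k,\Delta_k/\|q_k\|\}$. Then $t\|q_k\|\ge\Delta_k/v_{\max}$. Since $B_k\preceq\hat B_k$ and $t\le s_k$,

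$$Pred_k(tq_k)\ge-tg_k^Tq_k-\tfrac12t^2q_k^T\hat B_kq_k\ge-\tfrac12tg_k^Tq_k\ge\frac{\tau}{2v_{\max}}\|g_k\|\Delta_k.$$

With A3, this gives the first inequality in (7). The second follows from $f(x_k+d_k)-f_k\le g_k^Td_k+\frac L2\|d_k\|^2$ and $B_k\succeq-\beta_1I$. The integer shift in $\hat B_k$ is at most $\beta_1+1$, so $\hat B_k\preceq(\beta_1+2)b_kI$. Together with (5), this gives (8).

For a short iteration, $\Lambda\Delta_k^2\le(1-\mu_1)Pred_k$. Hence $f(x_k+d_k)\le f_k-\mu_1Pred_k$. Since $(1+\varphi_k)R_k\ge f_k$, we get $r_k\ge\mu_1$.

During a string of unsuccessful iterations, $g_k$, $q_k$ and $s_k$ are fixed while $v_k$ decreases geometrically. An infinite string would thus contain a short iteration, which is impossible. If $k-1\in\mathcal J$, then $\Delta_k\ge\sigma_0\Delta_{k-1}>\sigma_0\gamma\|g_k\|$. □

We follow the ascent of the method through the *record value*

$$H_k=\max\{1,f_0,\dots,f_k\}.$$

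By (6),

$$(1+\varphi_k)R_k\le R_k+\eta_kH_k\le(1+\eta_k)H_k.\tag{9}$$

**Lemma 3.2** *Let A1–A3 hold and let $\|g_k\|\ge\epsilon>0$. Then $H_{k+1}\le H_k+\Lambda\Delta_{\max}^2$ and*

$$H_{k+1}\le(1+\eta_k)H_k-\min\left\{\eta_kH_k,\ c_0\epsilon\sqrt{\eta_kH_k}\right\}.\tag{10}$$

*Proof* Both claims are clear unless $u=H_{k+1}-H_k>0$. In that case $H_{k+1}=f_{k+1}>H_k\ge f_k$, so the iteration is successful and not short. By (7), $u\le\Lambda\Delta_k^2$, which proves the first claim.

Put $D=\eta_kH_k-u$. The acceptance test, (7) and (9) give

$$D\ge\mu_2\kappa\epsilon\Delta_k\ge\mu_2\kappa\gamma\epsilon^2.$$

Therefore

$$\eta_kH_k=D+u\le\frac{D^2}{\mu_2\kappa\gamma\epsilon^2}+\frac{\Lambda D^2}{(\mu_2\kappa\epsilon)^2}\le\frac{D^2}{c_0^2\epsilon^2}.$$

Thus $D\ge c_0\epsilon\sqrt{\eta_kH_k}$, and (10) follows. □

Once the allowance is small, it is absorbed by the required decrease, as in [6]. Lemma 3.2 shows that it then remains small.

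**Lemma 3.3** *Let A1–A3 hold and let $\|g_k\|\ge\epsilon>0$ for all $k<N$, where $N\le\infty$. If $\eta_TH_T\le c_0^2\epsilon^2$ for some $T<N$, then*

$$\sum_{k\in\mathcal I,\ T\le k<N}\Delta_k\le\frac{CH_T}\epsilon.$$

*Proof* We may assume that $N$ is finite. Since $\eta_k$ is nonincreasing, (10) gives by induction $H_k=H_T$ and

$$\eta_kH_k\le c_0^2\epsilon^2\le\tfrac12\mu_2\kappa\gamma\epsilon^2,\qquad T\le k\le N.$$

Every successful $k$ with $T\le k<N$ then satisfies

$$f_{k+1}\le R_k-\tfrac12\mu_2\kappa\epsilon\Delta_k.\tag{11}$$

For a short iteration, this follows from Lemma 3.1. Otherwise $\Delta_k>\gamma\epsilon$, and it follows from the acceptance test, (7) and (9).

Let $\tilde f_j$ be the objective value after $j$ accepted steps. Let $j_0$ and $j_1$ be the numbers of steps accepted before iterations $T$ and $N$. Redefine $\tilde f_j=\tilde f_{j_1}$ for $j>j_1$, and put $\Phi_j=\max\{\tilde f_i:\max\{0,j-M\}\le i\le j\}$. By (11),

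$$\tilde f_{j+1}\le\varepsilon_{\max}\Phi_j+(1-\varepsilon_{\max})\tilde f_j-\omega_j,\qquad j\ge j_0.$$

Here $\omega_j$ is the corresponding quantity $\frac12\mu_2\kappa\epsilon\Delta_k$ for $j<j_1$, and $\omega_j=0$ for $j\ge j_1$. Hence $\Phi_j$ is nonincreasing for $j\ge j_0$, and

$$\Phi_j-\tilde f_{j+1}\ge\omega_j,\qquad\Phi_j-\tilde f_{i+1}\ge(1-\varepsilon_{\max})(\Phi_j-\tilde f_i)\quad(i>j).$$

It follows that $\Phi_j-\Phi_{j+M+1}\ge(1-\varepsilon_{\max})^M\omega_j$. Summation gives

$$(1-\varepsilon_{\max})^M\sum_{j\ge j_0}\omega_j\le(M+1)(\Phi_{j_0}-f_{\rm low})\le(M+1)(1+|f_{\rm low}|)H_T.\qquad\square$$

The next two lemmas supply the examples. The first builds a function around a prescribed run by interpolation, in the manner of Cartis, Gould and Toint [3].

**Lemma 3.4** *Let $\epsilon,K>0$ and $1\le N\le\infty$. Suppose that $F_k>0$ and $h_k\in(0,\Delta_{\max}]$ satisfy*

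$$F_{k+1}\le(1+\eta_k)F_k-\epsilon h_k,\qquad|F_{k+1}-F_k+\epsilon h_k|\le Kh_k^2\qquad(k<N).\tag{12}$$

*If $N=\infty$, suppose also that $\sum h_k=\infty$ and $F_k\to\infty$. Then there is a coercive $f\in C^\infty(\mathbb R)$ with $f\ge-\epsilon^2/2$ and $|f''|\le C_0(1+K)$, where $C_0$ is an absolute constant, on which Algorithm 2.1 with $x_0=0$, $B_k=\epsilon/h_k$ and exact steps produces*

$$f_k=F_k,\qquad g_k=-\epsilon,\qquad f''(x_k)=1\qquad\text{for all finite }k\le N.$$

*All iterations $k<N$ are successful.*

*Proof* See the Appendix. □

**Lemma 3.5** *If (4) fails, there is a positive sequence $E_k\to\infty$ with bounded increments such that $E_{k+1}\le(1+\eta_k)E_k-1$ for all $k$.*

*Proof* See the Appendix. □

**Theorem 3.1** *Fix the parameters of Algorithm 2.1 and sequences $\{\eta_k\}$ and $\{b_k\}$ as in Remark 2.1. Every run satisfying A1–A3 is convergent if and only if both (3) and (4) hold. If (4) fails, there is a nonconvergent run on a coercive $C^\infty$ function of one variable with bounded second derivative, in which $B_k=f''(x_k)=1$ for all $k$.*

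*Proof* Assume (3) and (4), and suppose that a run satisfies $\|g_k\|\ge\epsilon>0$ for all $k$.

*Case 1* Suppose that $\eta_TH_T\le c_0^2\epsilon^2$ for some $T$. Lemma 3.3 gives $\sum_{k\in\mathcal I}\Delta_k<\infty$. By the last claim of Lemma 3.1, $\mathcal J$ is finite, so $v_k$ is bounded away from zero. Then (8) yields $\sum1/b_k<\infty$, contrary to (3).

*Case 2* Suppose that $\eta_kH_k>c_0^2\epsilon^2$ for all $k$, and put $\delta=c_0^2\epsilon^2/2$. By (10), $H_{k+1}\le(1+\eta_k)H_k-2\delta$. Hence $G_k=H_k+\delta k$ satisfies

$$G_{k+1}\le(1+\eta_k)G_k-\delta.$$

By the first claim of Lemma 3.2, there is $K$ such that $\delta k\le G_k\le Kk$ for $k\ge1$. Thus $\log(G_{k+1}/G_k)\le\eta_k-\delta/(Kk)$. For all $m\ge1$, we obtain

$$\sum_{k=m}^{\lambda m-1}\eta_k\ge\log\frac{G_{\lambda m}}{G_m}+\frac\delta K\log\lambda\ge\left(1+\frac\delta K\right)\log\lambda-\log\frac K\delta.$$

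For large $\lambda$, this contradicts (4). Sufficiency is proved.

If (4) fails, take $E_k$ from Lemma 3.5 and apply Lemma 3.4 with $N=\infty$, $h_k=\epsilon=\Delta_{\max}$ and $F_k=\epsilon^2E_k$.

If (3) fails, take $f(x)=x^2/4$, $x_0=\Delta_{\max}$ and $B_k=b_k$. By induction, $v_k\ge1$, $d_k=-x_k/(2b_k)$ and $r_k\ge1$. Hence $x_k\to\Delta_{\max}\prod_i(1-1/(2b_i))>0$. □

**Remark 3.3** For $\eta_k=a/(k+1)$ with $a>1$, and $\Delta_{\max}\ge1$, there is an explicit example. Let $f$ be a smooth extension, satisfying A1, of

$$f(x)=\frac1{a-1}\left(x+1-\frac a{2\pi}\sin2\pi x\right),\qquad x\ge0.$$

With $x_0=0$ and $B_k=1$, the method produces $x_k=k$, $g_k=-1$ and $r_k=2$. Here, as in the example for (4) above, the gradients at the iterates are all equal. The BFGS implementation of [9] therefore skips every update, and from $B_0=1$ it generates the same matrices.

**Remark 3.4** For bounded $B_k$, Theorem 3.1 remains true if A3 is replaced by the condition $Pred_k\ge\theta\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$ of [9], for some $\theta>0$. Indeed, when $\|g_k\|\ge\epsilon$, this condition and $\Delta_k\le\Delta_{\max}$ give (7) with a constant $\kappa$ that depends on $\epsilon$.

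The analysis in [9] uses a bounded level set in place of a global Lipschitz constant. For coercive functions without such a constant, its summability condition is sharp.

**Theorem 3.2** *Let $\{\eta_k\}$ and $\{b_k\}$ be as in Remark 2.1, and let (3) hold. Every run satisfying A2 and A3 on a coercive $C^2$ function is convergent if and only if $\sum\eta_k<\infty$.*

*Proof* If $\sum\eta_k<\infty$, then $H_k$ is bounded by (9). All iterates and trial points thus lie in a ball, on which $\nabla f$ is Lipschitz continuous. Condition (4) holds, and the proof of Theorem 3.1 applies.

Let $\sum\eta_k=\infty$ and put $\bar\eta_k=\min\{1,\eta_k\}$. We first prescribe the pattern of a run, starting from $v_0=1$. If $v_k\le\bar\eta_k$, put $k\in\mathcal I$ and $v_{k+1}=v_k$. Otherwise, put $k\in\mathcal J$ and $v_{k+1}=\sigma_0v_k$. By induction, $\sigma_0\bar\eta_k\le v_k\le1$. Moreover,

$$\sum_{k\in\mathcal J}\bar\eta_k\le\sum_{k\in\mathcal J}v_k\le\frac1{1-\sigma_0}.$$

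Hence $\sum_{k\in\mathcal I}\bar\eta_k=\sum_{k\in\mathcal I}v_k=\infty$.

Now take $n=1$, $B_k=1$, $x_0=0$, $f_0=2$ and $h=\min\{1,\Delta_{\max}\}$. At each accepted point, prescribe a derivative in $[-h,-h/2]$. Then $d_k=v_k|g_k|$ and $0<Pred_k\le v_k$. Only finitely many trial points are generated from each accepted point, so we can choose its derivative to make them distinct from all earlier trial points. Prescribe

$$f(x_k+d_k)=\begin{cases}(1+\eta_k)f_k-\mu_2Pred_k&k\in\mathcal I,\\(1+\eta_k)f_k&k\in\mathcal J.\end{cases}$$

For $k\in\mathcal I$, we get $f_{k+1}\ge f_k+2\eta_k-v_k\ge f_k+\eta_k$. So $R_k=f_k$ for all $k$, with $r_k=\mu_2$ on $\mathcal I$ and $r_k=0$ on $\mathcal J$. This agrees with the prescribed pattern.

The trial points are distinct and tend to infinity, and so do the prescribed values. There is therefore a coercive $C^\infty$ function with these values and derivatives. Its run satisfies $|g_k|\ge h/2$ for all $k$. □

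## 4 Convergence rate analysis

If $\hat B_k$ is almost singular, the radius can remain at $\Delta_{\max}$ during arbitrarily many rejections. To count iterations, we add the following assumption, which is weaker than uniform positive definiteness of $\hat B_k$.

- **A4** There is $\beta_0\in(0,1]$ such that $q_k^T\hat B_kq_k\ge\beta_0\min\{1,\|g_k\|\}\|q_k\|^2$ for all $k$.

Fix the parameters of the algorithm, the constants in A1–A4 with $f_{\rm low}\le-1$, and a number $\bar f\ge1$. Let $N_\epsilon$ be the supremum of $\inf\{k:\|g_k\|<\epsilon\}$ over all runs, in any dimension, that satisfy A1–A4 and $f_0\le\bar f$.

Recall that $P_k=\prod_{i<k}(1+\eta_i)$. Define

$$S(t)=\sum_{0\le k<t}\frac1{b_k},\qquad W(T)=\max_{0\le m<T}\sqrt{\frac{P_m}{m+1}}\ \sum_{k=m}^{T-1}\frac1{\sqrt{(k+1)P_k}}.$$

The sequence $W(T)$ is nondecreasing, and $W(1)=1$. For $t\ge1$, put $\nu(t)=\sup\{T\ge1:W(T)\le t\}$. Infinite values of $\nu$ and $N_\epsilon$ are allowed.

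The function $S$ depends only on the matrix bounds, and $\nu$ only on the relaxation. The next theorem describes the worst case by composing $\nu$ with the inverse of $S$.

**Theorem 4.1** *Let $\{\eta_k\}$ and $\{b_k\}$ be as in Remark 2.1. Suppose that (3) holds and that $\eta_k\le A/(k+1)$ for some $A\ge1$. There are constants $0<c\le1\le C$ such that the following hold for $0<\epsilon\le c$.*

*(i) With $\bar\nu=\nu(C/\epsilon)$,*

$$S(N_\epsilon)\le C\bar\nu+S\big(C\bar\nu\log(2/\epsilon)\big).$$

*(ii) If $L\ge C_0(2A+2)$, then*

$$S(N_\epsilon)\ge\nu(c/\epsilon).$$

*The lower bound already holds for coercive $C^\infty$ functions of one variable.*

*Proof* (i) Consider a run with $\|g_k\|\ge\epsilon$ for all $k<N$, where $N$ is finite. Put $\delta=c_0\epsilon/\sqrt A$. Let $T$ be the first index $k<N$ with $H_k\le\delta^2(k+1)$, and let $T=N$ if there is none.

*Step 1: a bound on $T$.* We show that $T\le\bar\nu$, and may assume $T\ge1$. For $k<T$, we have $H_k>\delta^2(k+1)$ and $(k+1)\eta_k\le A$. Both terms in the minimum in (10) are therefore at least $\delta\eta_k\sqrt{(k+1)H_k}$. With $y_k=\sqrt{H_k/P_k}$, this gives

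$$y_{k+1}^2\le y_k^2-\delta\,\frac{\eta_k}{1+\eta_k}\sqrt{\frac{k+1}{P_k}}\;y_k.$$

Using $\sqrt{1-t}\le1-t/2$ and $\eta_k/(1+\eta_k)\ge1-(1+\eta_k)^{-1/2}$, we obtain

$$y_k-y_{k+1}\ge\frac\delta2\sqrt{k+1}\,\big(P_k^{-1/2}-P_{k+1}^{-1/2}\big).$$

Hence $Y_k=y_k-\frac\delta2\sqrt{k/P_k}$ satisfies

$$Y_k-Y_{k+1}\ge\frac\delta2\,\frac{\sqrt{k+1}-\sqrt k}{\sqrt{P_k}}\ge\frac{\delta}{4\sqrt{(k+1)P_k}}.\tag{13}$$

Since $H_T\ge H_{T-1}>\delta^2T$, we have $Y_T\ge0$. By Lemma 3.2, $H_m\le C(m+1)$, so $Y_m\le C\sqrt{(m+1)/P_m}$. Summing (13) over $m\le k<T$, for each $m<T$, gives $W(T)\le C/\epsilon$. Thus $T\le\bar\nu$.

*Step 2: the remaining iterations.* If $T=N$, then $S(N)\le N\le\bar\nu$. Otherwise $\eta_TH_T\le A\delta^2=c_0^2\epsilon^2$, and Lemma 3.3 gives

$$\sum_{k\in\mathcal I,\ T\le k<N}\Delta_k\le C\epsilon(T+1).\tag{14}$$

Put $\ell=\log(2/\epsilon)$. By A4, $\Delta_k\le v_k\|g_k\|/(\beta_0\epsilon)$, so an iteration with $v_k\le\gamma\beta_0\epsilon$ is short. Consequently,

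$$\min\{1,\sigma_0\gamma\beta_0\epsilon\}\le v_k\le v_{\max},\qquad k\le N.\tag{15}$$

Within the range $T\le k<N$, call a successful iteration *large* if $\Delta_k>\sigma_0\gamma\epsilon$, and *small* otherwise. We count the three kinds of iterations.

- By (14), there are at most $C(T+1)$ large iterations.
- By Lemma 3.1, every maximal string of unsuccessful iterations, except possibly the last, is followed by a large iteration. By (15), each such string has length at most $C\ell$.
- It follows that there are at most $C(T+1)$ maximal strings of small iterations. A small iteration is short, so it sets $v_{k+1}=\min\{\sigma_1v_k,v_{\max}\}$. By (15), we have $v_k\ge1$ after the first $C\ell$ iterations of each string.

Thus all but at most $C(T+1)\ell$ of the indices $k<N$ satisfy $k\ge T$, $k\in\mathcal I$ and $v_k\ge1$. For those indices, (8) gives $1/b_k\le C\Delta_k/\epsilon$. Since $1/b_k$ is nonincreasing, (14) yields

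$$S(N)\le C(T+1)+S\big(C(T+1)\ell\big).$$

Together with Step 1, this proves (i).

(ii) We construct a run that first climbs using small matrices and then descends using the largest permitted matrices. Let $c\le\min\{1,\Delta_{\max}\}/(3A)$, and take any integer $T\ge1$ with $W(T)\le c/\epsilon$. Define

$$z_T=\sqrt{T+1},\qquad z_k=\frac{z_{k+1}}{\sqrt{1+\eta_k}}+\frac A{\sqrt{k+1}}\quad(0\le k<T),\qquad t_k=\frac{z_k}{\sqrt{k+1}}.$$

Since $(1+\eta_k)^{-1/2}\ge1-A/(2(k+1))$, backward induction gives $t_k\ge1$. For an upper bound, put $\Sigma_k=\sum_{j=k}^{T-1}((j+1)P_j)^{-1/2}$. The recursion gives

$$\frac{z_k}{\sqrt{P_k}}=\sqrt{\frac{T+1}{P_T}}+A\Sigma_k.$$

As $P_j$ is nondecreasing,

$$\sqrt{\frac{T+1}{P_T}}\le\sqrt{\frac{k+1}{P_k}}+\sum_{j=k}^{T-1}\frac{\sqrt{j+2}-\sqrt{j+1}}{\sqrt{P_j}}\le\sqrt{\frac{k+1}{P_k}}+\frac12\Sigma_k.$$

Therefore

$$1\le t_k\le1+\left(A+\tfrac12\right)W(T)\le3AW(T),\qquad k<T.\tag{16}$$

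Also, $z_{k+1}^2=(1+\eta_k)(z_k-A/\sqrt{k+1})^2$ and $z_k>A/\sqrt{k+1}$. Hence

$$z_k^2-2At_k\le z_{k+1}^2\le(1+\eta_k)z_k^2-At_k\le z_k^2+At_k^2.\tag{17}$$

Set $F_k=\epsilon^2z_k^2$ for $k\le T$, and $h_k=\epsilon t_k$ for $k<T$. By (16), $\epsilon\le h_k\le\min\{1,\Delta_{\max}\}$. By (17), condition (12) holds for $k<T$ with $K=2A+1$. Moreover, $F_0=h_0^2\le1$ and $F_T=\epsilon^2(T+1)$.

Let $N$ be the least integer with $S(N)\ge T$. Since $b_k\ge1$, we have $N\ge T$ and $S(N)<T+1$. For $T\le k<N$, set $h_k=\epsilon/b_k$ and $F_{k+1}=F_k-\epsilon h_k$. These values remain positive and satisfy (12).

Lemma 3.4 now gives a run with $|g_k|=\epsilon$ for all $k\le N$. Its matrices satisfy $\epsilon\le B_k\le1$ for $k<T$, and $B_k=b_k$ for $T\le k<N$. Continuing with $B_k=1$ and $q_k=-g_k$, we obtain a run satisfying A1–A4. Hence $S(N_\epsilon)\ge T$, which proves (ii). □

**Corollary 4.1** *Let $\eta_k=a/(k+1)$ and $b_k=(k+1)^p$, where $a,p\in[0,1]$, and let $L\ge4C_0$. As $\epsilon\to0$, the worst-case count $N_\epsilon$ under A1–A4 is as follows.*

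| | $0\le a<1$ | $a=1$ |
|---|---|---|
| $p=0$ | $\Omega(\epsilon^{-2/(1-a)})$ and $O(\epsilon^{-2/(1-a)}\log(1/\epsilon))$ | $\exp\Theta(\epsilon^{-1})$ |
| $0<p<1$ | $\Theta\big(\epsilon^{-2/((1-a)(1-p))}\big)$ | $\exp\Theta(\epsilon^{-1})$ |
| $p=1$ | $\exp\Theta(\epsilon^{-2/(1-a)})$ | $\exp\exp\Theta(\epsilon^{-1})$ |

*Proof* We have $P_k=\Theta((k+1)^a)$ and $P_k\le k+1$. The maximum in $W(T)$ is thus attained at $m=0$. It follows that $W(T)=\Theta(T^{(1-a)/2})$ for $a<1$, and $W(T)=\Theta(\log(T+1))$ for $a=1$. As $t\to\infty$, this gives $\nu(t)=\Theta(t^{2/(1-a)})$ and $\nu(t)=\exp\Theta(t)$, respectively.

Similarly, $S(t)=\Theta(t^{1-p})$ for $p<1$, and $S(t)=\Theta(\log t)$ for $p=1$. If $p>0$, the second term in Theorem 4.1(i) is $o(\bar\nu)$. Each entry now follows from Theorem 4.1 with $A=1$. □

## 5 Comparison with the classical radius

Let Algorithm C be Algorithm 2.1 with the classical radius. It starts from $\Delta_0\in(0,\Delta_{\max}]$ and, in the three cases of Step 4, sets $\Delta_{k+1}$ to $\min\{\sigma_1\Delta_k,\Delta_{\max}\}$, $\Delta_k$ or $\sigma_0\Delta_k$. The acceptance test is unchanged.

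The first inequality in (7) is then lost. A long step can be almost orthogonal to the gradient, so it can raise $f$ while its predicted reduction is only of order $1/b_k$.

**Theorem 5.1** *Consider Algorithm C with exact steps and $\eta_k=a/(k+1)$, and let $a,p\in[0,1]$.*

*(i) If $a+p>1$, there is a run on a coercive convex function $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient such that $B_k\succ0$, $\|B_k\|=O(k^p)$ and $\|g_k\|\ge1$ for all $k$.*

*(ii) If $a+p<1$, then for every small $\epsilon>0$ there is a run in $\mathbb R^2$ with $\|g_k\|\ge\epsilon$ for all $k\le c\epsilon^{-2/(1-a-p)}$. It satisfies $f\ge0$, $f_0=1$ and A1–A4, with $b_k=(k+1)^p$, $q_k=-g_k$ and a constant $L$ depending only on $\Delta_0$.*

*Proof* Write $x=(\xi,\zeta)$.

(i) After decreasing $p$ slightly if necessary, we may assume that $0<p<1$. Let $f(x)=U(\xi)+\zeta^2/2$, where $U$ is smooth and convex with $U(\xi)=|\xi|$ for $|\xi|\ge1$. Choose $\rho\in(0,1)$ with $a(1-\rho)>1-p$, and $w>0$ with $2w^2+2w\le\Delta_0$. Put

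$$w_k=w(k+1)^{-p/2},\qquad u_k=(1-\rho)w_k(w_k+w_{k+1}),$$

$$\xi_k=\xi_0+\sum_{j<k}u_j,\qquad x_k=(\xi_k,(-1)^kw_k).$$

As $k\to\infty$,

$$\frac{\eta_k}{2w_k^2}\sum_{j<k}u_j\to\frac{a(1-\rho)}{1-p}>1.$$

We can therefore choose $\xi_0\ge1$ so that $\eta_k\xi_k\ge2w_k^2$ for all $k$.

We have $g_k=(1,(-1)^kw_k)$. The steps $d_k=x_{k+1}-x_k$ satisfy $\|d_k\|\le\Delta_0$ and

$$\pi_k:=-g_k^Td_k=\rho w_k(w_k+w_{k+1}).$$

Define

$$B_k=\frac{g_kg_k^T}{\pi_k}+I-\frac{d_kd_k^T}{\|d_k\|^2}.$$

Then $B_k\succ0$, $B_kd_k=-g_k$ and $\|B_k\|=O(k^p)$. Whenever $\Delta_k\ge\Delta_0$, the step $d_k$ is the solution of (2), and $Pred_k=\pi_k/2$. Since $R_k\ge f_k\ge\xi_k$ and $f_{k+1}\le f_k+u_k$,

$$(1+\eta_k)R_k-f_{k+1}\ge2w_k^2-u_k\ge\pi_k.$$

So $r_k\ge2$ and the radius does not decrease. By induction, $\{x_k\}$ is a run of Algorithm C.

(ii) Let $N$ be the largest integer with $\epsilon^2\sum_{k<N}1/(b_kP_{k+1})\le1/2$. Then $N=\Theta(\epsilon^{-2/(1-a-p)})$. Define

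$$F_0=1,\qquad F_{k+1}=(1+\eta_k)F_k-\epsilon^2/b_k.$$

Dividing by $P_{k+1}$ shows that $P_k/2\le F_k\le P_k\le k+1$ for $k\le N$. In particular, $F_k\ge1/2$ and $\eta_kF_k\le1$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$. Put $\rho=\min\{1,\Delta_0\}/3$, assume $\epsilon\le\rho$, and let $\epsilon'=\epsilon^2/(\rho b_N)\le\epsilon$. With $\chi(t)=t\psi(2t)$, define

$$U(\xi)=1-\epsilon'\xi+\sum_{k<N}(\eta_kF_k+\epsilon'\rho)\,\psi(\xi/\rho-k),\qquad f(x)=\chi\big(U(\xi)-\epsilon\zeta\big).$$

Then $f\ge0$. The first two derivatives of $U$ and $\chi$ are bounded in terms of $\rho$ alone, and hence so is $\nabla^2f$.

At $x_k=(k\rho,\epsilon S(k))$, $k\le N$, we have $f_k=F_k$ and $g_k=-(\epsilon',\epsilon)$. For $k<N$, take $B_k=\operatorname{diag}(\epsilon'/\rho,b_k)$. The step $d_k=-B_k^{-1}g_k=x_{k+1}-x_k$ has norm at most $\Delta_0$, and

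$$Pred_k=\tfrac12\left(\epsilon'\rho+\epsilon^2/b_k\right)\le\epsilon^2/b_k.$$

Thus $r_k\ge1$, and the algorithm generates these points. Assumption A2 holds because $0<\epsilon'/\rho\le1$. Assumption A4 holds because $g_k^TB_kg_k/\|g_k\|^2\ge1/2\ge\|g_k\|$. For $k\ge N$, take $B_k=I$. □

**Remark 5.1** Theorem 3.1 guarantees convergence of Algorithm 2.1 for every pair $(a,p)$ in part (i). In part (ii), if $a,p>0$, then $(1-a)(1-p)>1-a-p$. The lower bound for the classical radius then exceeds the upper bound of Corollary 4.1 by a power of $1/\epsilon$.

**Remark 5.2** Algorithm 2.1 also generates the run in part (i) if one takes $q_k=-B_k^{-1}g_k$ and ignores the angle condition in (5). Indeed, $s_k=1$ and $\Delta_k\ge\|d_k\|$ for this choice. The angle condition therefore cannot be dropped from Theorem 3.1.

## 6 Conclusions

Under A1–A3, we have characterized the nonincreasing relaxations and nondecreasing matrix bounds for which the method of [9] is guaranteed to converge. The relaxation may be as large as $1/(k+1)$ while the matrices grow linearly, and the constant $1$ cannot be increased. The classical radius does not allow this combination. With A4 added, the complexity bounds quantify the cost of the relaxation and the gain from the adaptive radius.

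A logarithmic gap remains in Corollary 4.1 for $p=0$ and $a<1$. The complexity lower bounds and the examples of Sect. 5 use prescribed matrices, and we have not shown that a particular quasi-Newton formula generates them.

## Appendix

*Proof of Lemma 3.4* Put $x_k=\sum_{j<k}h_j$ and

$$Q_k(x)=F_k-\epsilon(x-x_k)+\tfrac12(x-x_k)^2.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$. On $[x_k,x_{k+1}]$, set

$$f(x)=Q_k(x)+\psi\left(\frac{x-x_k}{h_k}\right)\big(Q_{k+1}(x)-Q_k(x)\big).$$

Set $f=Q_0$ to the left of $x_0$. If $N$ is finite, set $f=Q_N$ to the right of $x_N$. Then $f$ is smooth and equals $Q_k$ near $x_k$. Since $Q_k\ge F_k-\epsilon^2/2$, we have $f\ge-\epsilon^2/2$, and $f$ is coercive.

The difference

$$Q_{k+1}(x)-Q_k(x)=F_{k+1}-F_k+\epsilon h_k+\tfrac12h_k^2-h_k(x-x_k)$$

is affine with slope $-h_k$. Its absolute value on $[x_k,x_{k+1}]$ is at most $(K+\frac12)h_k^2$. Hence

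$$|f''|\le1+2\|\psi'\|_\infty+\left(K+\tfrac12\right)\|\psi''\|_\infty\le C_0(1+K).$$

Suppose that the algorithm is at $x_k$ with $v_k\ge1$. Then $\hat B_k=B_k$ and $s_k|q_k|=h_k$, so $\Delta_k\ge h_k$. The solution of (2) is $d_k=h_k$, with $Pred_k=\epsilon h_k/2$. As $R_k\ge F_k>0$, (12) gives $r_k\ge2$. The algorithm thus moves to $x_{k+1}$ with $v_{k+1}\ge1$, and induction completes the proof. □

*Proof of Lemma 3.5* Since (4) fails, there are integers $\lambda\ge2$ and $k_0\ge1$, and a number $a>1$, such that

$$\sum_{k=m}^{\lambda m-1}\eta_k\ge a\log\lambda\qquad(m\ge k_0).$$

Put $A=2a\lambda^2\log\lambda$ and $\tilde\eta_k=\min\{\eta_k,A/(k+1)\}$. This sequence is nonincreasing. For $j\ge0$, let

$$\mathcal K_j=\{k:\lambda^jk_0\le k<\lambda^{j+1}k_0\},\qquad\alpha_j=\frac1{a\log\lambda}\sum_{k\in\mathcal K_j}\tilde\eta_k.$$

If $\alpha_{j+1}<1$, the truncation is active at some $k\in\mathcal K_{j+1}$, where $\tilde\eta_k\ge A/(\lambda^{j+2}k_0)$. By monotonicity, the same bound holds throughout $\mathcal K_j$. Since $|\mathcal K_j|\ge\lambda^jk_0$, we get $\alpha_j\ge2$. Thus every term below $1$ is preceded by a term of at least $2$, apart from a possible first term. Any $r$ consecutive terms $\alpha_j$ therefore have sum at least $r-1$.

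For $i>k\ge0$, the interval $[k,i)$ contains at least $\log_\lambda\frac{i+1}{k+1}-C$ complete blocks $\mathcal K_j$. Hence

$$\sum_{j=k}^{i-1}\tilde\eta_j\ge a\log\frac{i+1}{k+1}-C.$$

Let $\tilde P_k=\prod_{j<k}(1+\tilde\eta_j)$. Since $\sum\tilde\eta_j^2<\infty$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$,

$$\frac{\tilde P_k}{\tilde P_i}\le C\left(\frac{k+1}{i+1}\right)^a.$$

Define $E_k=\sum_{i>k}\tilde P_k/\tilde P_i$. As $a>1$, we have $E_k\le C(k+1)$. Each term with $k<i\le2k+1$ is at least $e^{-A}$, so $E_k\ge e^{-A}(k+1)$. Finally,

$$E_{k+1}=(1+\tilde\eta_k)E_k-1\le(1+\eta_k)E_k-1,$$

and the increments $\tilde\eta_kE_k-1$ are bounded. □
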